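# THE EXACT PRICE OF APPEND-ONLY GATING IN ROBUST MODULAR LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust modular learning combines $p$ frozen experts through a gate trained jointly on all domains. Unnormalized gates were recently proposed to decouple this training, but their robust solution is still computed in repeated rounds involving every domain. We determine the cost of removing joint training altogether. In *append-only gating*, domains arrive in arbitrary order, each sets the gate of its own expert once, and no gate is ever revised. We analyze the rule that gives a new expert the least weight at which the unnormalized mixture matches that expert on its own data. At every time and on every domain, the resulting model is within $C+\rho(\epsilon)$ nats of that domain's specialist. Here $C$ is the smallest worst-case KL risk of any model, $\epsilon$ bounds the expert errors, and $\rho(\epsilon)=1+\log z$, where $z\ge1$ solves $z-1-\log z=\epsilon$. The price $\rho$ is independent of $p$, and we prove that it is exactly optimal among rules that assign weights. For perfect experts it is *one nat*, and no input-dependent gate does better. Polylogarithmically many samples per domain suffice, with no bound on the likelihoods. If a new domain reads the normalized model instead of the unnormalized one, the optimal price rises to $(1-o(1))\log p$. For prompted generation with bounded $\epsilon$, the optimal price is $(1+o(1))\log\log p$.

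## 1 INTRODUCTION

Modular learning aims at systems that grow one expert at a time. A data owner trains a specialist and plugs it in, and the system should then serve every mixture of the domains seen so far. Cortes et al. (2026) formalized robustness as a minimax game over normalized gates. Anonymous (2027) identified global normalization as a synchronization bottleneck and introduced the unnormalized families $\mathcal G_{\infty,1}$ and $\mathcal G_0$. For the first, they bound the worst-case risk by $\log\sum_ke^{\epsilon_k}$, which is $\epsilon+\log p$ for equal errors.

A deeper form of synchronization survives this relaxation. Each round of the $\mathcal G_{\infty,1}$ algorithm evaluates all $p$ domains, and a new domain changes the game for everyone. The two solutions in that work which need no joint training can be far from optimal, even with perfect experts:

- Softmax weights have risk $\log p$ on $p-1$ identical domains and one disjoint domain. The optimum is $\log2$.
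- The normalized $\mathcal G_0$ hard selector has risk at least $\log p-\log\log p$ when each domain puts mass $1/\log p$ on a private point and the rest on a common point. The optimum is at most $1+\log2$.

This leaves the basic question open: *how much robustness is lost if each domain sets its own gate, once, and never returns?* We show that the loss does not grow with the number of domains, and we compute it exactly (Table 1).

**Table 1:** The price of append-only gating, in nats above the synchronized guarantee.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Perfect experts, arbitrary gates | $1$ | $1$ |
| Errors at most $\epsilon$, constant gates | $\rho(\epsilon)$ | $\rho(\epsilon)$ |
| New domain reads the normalized model | $\log p$ | $(1-o(1))\log p$ |
| Prompted generation, bounded $\epsilon$ | $(1+o(1))\log\log p$ | $(1-o(1))\log\log p$ |

Our contributions are as follows.

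**(i) The Exact Price.** A parameter-free rule has price at most $\rho(\epsilon)$ (Theorem 3, Corollary 4). A matching lower bound holds for every $\epsilon$ (Theorem 5).

**(ii) A Separation Caused by Normalization.** The rule reads only the unnormalized likelihoods of the new domain's data. Given normalized likelihoods instead, no strategy improves appreciably on uniform weights (Theorem 6).

**(iii) Concurrency, Large Errors and Finite Samples.** Concurrent updates add only the logarithm of their number (Corollary 7). With preloaded experts or random arrival order, the price is $O(\log\log p)$ for arbitrary errors (Theorem 8). The sample complexity is independent of sequence length (Theorem 9).

**(iv) Prompted Generation.** When the model is normalized separately at each prompt, we determine the price up to lower-order terms (Theorem 10).

**Novelty relative to prior work.** The setting is due to Cortes et al. (2026), and the use of unnormalized gates in it to Anonymous (2027). Their algorithms solve a joint game on a fixed set of domains. General online covering methods allow irrevocable decisions, but their competitive ratio grows with the number of variables (Buchbinder & Naor, 2009). Ours depends neither on $p$ nor on the size of the sample space. To our knowledge, the bounds in Table 1 are new, apart from the trivial upper bound $\log p$. Appendix A credits the techniques we borrow.

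## 2 PRELIMINARIES

Domain $k$ consists of a distribution $P_k$ on a finite set $\mathcal X$ and a frozen expert $\pi_k$, also a distribution. For any function $q\ge0$, write
$$L_k(q)=-\mathbb E_{P_k}[\log q],\qquad D(P_k\|q)=\mathbb E_{P_k}[\log(P_k/q)].$$
For normalized $q$, the latter is the KL divergence. The expert errors $\epsilon_k=D(P_k\|\pi_k)$ are at most $\epsilon<\infty$. Logarithms are natural.

**Definition 1 (Append-Only Gating).** *At time $t=1,\dots,p$, a strategy chooses a gate $g_t:\mathcal X\to[0,\infty)$ as a function of domains $1,\dots,t$. Starting from $q_0=0$, it sets*
$$q_t=q_{t-1}+g_t\pi_t,\qquad Z_t=\sum_xq_t(x),\qquad\nu_t=q_t/Z_t.$$
*The gate is* constant *if $g_t\equiv w_t$.*

Dividing the gates by $M_t=\sum_{k\le t}\max_xg_k(x)$ gives an element of $\mathcal G_{\infty,1}$. Its rejection sampler has acceptance rate $Z_t/M_t$ (Anonymous, 2027, Proposition 9).

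**Regret and Capacity.** Define
$$R_t=\max_{k\le t}\big[L_k(\nu_t)-L_k(\pi_k)\big],\qquad C_t=\min_\mu\max_{k\le t}D(P_k\|\mu),$$
where $\mu$ ranges over *all* distributions, and $R_t=\infty$ if $Z_t=0$. Thus $C_t\in[0,\log t]$ is the risk of an ideal monolithic model, trained jointly and without size constraints. By the redundancy–capacity theorem, it is the largest Jensen–Shannon divergence of the domains over mixture weights (Haussler, 1997). For example, if every domain is a mixture of the same $n$ genres, then $C_t\le\log n$ however many domains arrive.

**Proposition 2 (Synchronized Benchmark).** *Some constant gates, chosen jointly for domains $1,\dots,t$, have regret at most $C_t$. With perfect experts, no model has smaller regret.*

We therefore define the **price** of a strategy as the supremum of $R_t-C_t$ over sequences of domains and times $t$.

**The Price Function.** Let $\Delta(z)=z-1-\log z$, the function behind the Normalization Bonus of Anonymous (2027). Let $z(\epsilon)\ge1$ solve $\Delta(z)=\epsilon$, and set
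$$\rho(\epsilon)=1+\log z(\epsilon)=z(\epsilon)-\epsilon.$$
Then $\rho(0)=1$. Since $1+\epsilon\le z(\epsilon)\le2(1+\epsilon)$, we also have $\rho(\epsilon)=\log(1+\epsilon)+\Theta(1)$.

## 3 APPEND-ONLY UNNORMALIZED GATING

The proofs for this section and for Proposition 2 are in Appendix B.

### 3.1 Algorithm and Robust Guarantee

> **Algorithm 1: Least Sufficient Weight**
>
> 1. Domain $t$ fixes a target $b_t\in\mathbb R$. By default, $b_t=L_t(\pi_t)$.
> 2. It finds the least $w_t\ge0$ such that $L_t(q_{t-1}+w_t\pi_t)\le b_t$.
> 3. It publishes $q_t=q_{t-1}+w_t\pi_t$.

Step 2 is a monotone search in one variable. It uses no earlier data, no partition function, and no knowledge of $t$, $p$, $\epsilon$ or $C_t$.

**Theorem 3 (Append-Only Guarantee).** *For all targets, every time $t$ and every distribution $\mu$, Algorithm 1 satisfies*
$$\max_{k\le t}\big[L_k(\nu_t)-b_k\big]\;\le\;\log Z_t\;\le\;\max_{k\le t}\big[L_k(\mu)+\epsilon_k-b_k\big]+\rho(\epsilon).$$

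With perfect experts, this covers the whole Pareto frontier of joint training. If any model meets all the targets, then Algorithm 1 meets them all within one nat. When $b_k$ is the entropy of $P_k$, we also have $w_k\le e^{\epsilon_k}$. The worst-case KL risk then never exceeds the bound $\log\sum_ke^{\epsilon_k}$ of Anonymous (2027, Theorem 5).

**Corollary 4 (Price at Most $\rho$).** *With the default targets, for all $k\le t$,*
$$D(P_k\|\nu_t)\le\epsilon_k+\min\{C_t+\rho(\epsilon),\ \log t\}.$$

By convexity, the same bound holds for every mixture $\sum_k\lambda_kP_k$, with $\sum_k\lambda_k\epsilon_k$ in place of $\epsilon_k$.

**Geometric Interpretation.** Picture mass being poured into $\mathcal X$, and call $q(x)/\mu(x)$ the level at $x$. Mass is never removed, so at most a fraction $s$ of the total mass $Z$ is poured at levels below $sZ$. Hence $\log(Z/\text{level})$ is dominated by a standard exponential variable, whose mean is the one nat. Passing from experts to domains is a change of measure that costs at most $\epsilon$. Such a change can raise the mean to $z(\epsilon)$ and no further.

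### 3.2 Matching Lower Bound

The lower bound applies to strategies that know $p$, know all past domains completely, and have unlimited computation.

**Theorem 5 (Exact Optimality).** *For every $\epsilon\ge0$ and $r<\rho(\epsilon)$, there are $p$ and $\mathcal X$ such that, over sequences with errors at most $\epsilon$:*

*(a) every strategy with constant gates has price greater than $r$;*

*(b) if $\epsilon=0$, the same holds for arbitrary gates;*

*(c) every strategy with arbitrary gates and acceptance rate always at least $a$ has price greater than $r-\log(1/a)$.*

Some restriction is needed in (c). When $P_t$ is known, the gate $P_t/\pi_t$ erases the expert's error, at an acceptance rate that may be exponentially small.

### 3.3 Normalized versus Unnormalized Access

Algorithm 1 reads $q_{t-1}$ only on the support of the new expert. Call a strategy *normalized-local* if it has the same access to $\nu_{t-1}$. That is, it sets $\nu_t=(1-\alpha_t)\nu_{t-1}+\alpha_t\pi_t$, where $\alpha_t\in[0,1]$ depends only on $t$, $p$, $(P_t,\pi_t)$ and the values of $\nu_{t-1}$ on that support.

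**Theorem 6 (Normalization Separation).** *For $p\ge2$, every normalized-local strategy has price at least $\log\frac{p-1}{4\log p}$, even with perfect experts.*

Normalization discards a single number, $Z_{t-1}$, which records how much diversity the system has already absorbed. Losing it raises the price from one nat to nearly $\log p$.

### 3.4 Concurrent Updates and Large Expert Errors

From now on, Algorithm 1 uses the default targets.

**Corollary 7 (Stale Reads).** *Let each domain apply Algorithm 1 to whichever published modules it sees. Suppose the domains can be partitioned into $\chi$ chains, each domain seeing at least its predecessors in its chain. Then the normalized sum of all modules has regret at most $C_p+\rho(\epsilon)+\log\chi$.*

If visibility is a partial order, Dilworth's theorem lets us take $\chi$ to be the largest number of pairwise concurrent updates. The corollary also shows that $\chi$ independently built systems can be merged by addition.

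The growth of $\rho$ with $\epsilon$ relies on experts being revealed in an adversarial order.

**Theorem 8 (Bounds Independent of the Errors).** *Let the errors be arbitrary and finite.*

*(a) Suppose all experts are available initially, and Algorithm 1 starts from $q_0=\frac1p\sum_k\pi_k$. Then, in any order of the domains, $R_t\le C_t+\log(1+\log p)$.*

*(b) Suppose the domains arrive in uniformly random order, and each adds $\pi_t/p$ before applying Algorithm 1. Then $\mathbb E[e^{R_p-C_p}]\le2(1+\log p)^2$.*

### 3.5 Generalization and Sample Efficiency

Fix $\delta\in(0,\frac12]$, and let
$$a_t=\frac{\delta}{t(t+1)},\qquad r_t(x)=\min\Big\{\frac{q_{t-1}(x)}{\pi_t(x)},\ \frac1{a_t}\Big\}.$$
In the *empirical rule*, domain $t$ draws $m_t$ fresh independent samples from $P_t$. It takes the least $w_t\ge a_t$ for which the sample mean of $\log(w_t+r_t)$ is nonnegative.

**Theorem 9 (Finite Samples).** *Let $\gamma\in(0,1)$ and suppose that*
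$$m_t\ge\frac{\log^2(1+a_t^{-2})}{2\delta^2}\,\log\frac{2t(t+1)}{\gamma}.$$
*With probability at least $1-\gamma$, the empirical rule satisfies $R_t\le C_t+\rho(\epsilon+2\delta)+4\delta$ for all $t$ simultaneously.*

The generalization bounds of Cortes et al. (2026) and Anonymous (2027) contain a factor $e^M$, where $M$ bounds the negative log-likelihood of a whole sequence. Theorem 9 needs no such bound.

### 3.6 Inference

The gates above are constant. To sample from $\nu_t$ exactly, draw $k$ with probability $w_k/Z_t$ and run expert $k$. The causal router with weights proportional to $w_k\pi_k(\text{prefix})$ also reproduces $\nu_t$ exactly. The guarantees therefore hold autoregressively, with neither rejection nor distillation.

## 4 PROMPT-WISE NORMALIZED GATING

Now let $P_k$ be a distribution on pairs $(u,y)$ of a prompt and a response, with prompt marginal $Q_k$. Experts are conditional distributions $\pi_k(y|u)$, gates are functions $g_k(u)\ge0$, and
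$$Z_t(u)=\sum_{k\le t}g_k(u),\qquad\nu_t(y|u)=\sum_{k\le t}\frac{g_k(u)}{Z_t(u)}\,\pi_k(y|u).$$
Put $L_k(\nu)=-\mathbb E_{P_k}[\log\nu(y|u)]$, and define $\epsilon_k$ and $C_t$ using conditional KL divergences averaged over $Q_k$. Regret and price are as before.

This benchmark is more demanding. It charges only for conflicting responses, so $C_t=0$ when the domains differ only in their prompts. The algorithm must also control *where* it adds mass. We assume that the prompt marginals of arrived domains are available, as in multiple-source adaptation (Mansour et al., 2008). Earlier responses are never used. Let
$$\eta=\log(2p^2),\quad\ell=\log(1+2\eta),\quad\zeta=1+\epsilon+\ell,\quad s=\ell+\log\zeta+2.$$

> **Algorithm 2: Append-Only Gating with Prompts**
>
> Set $g_1\equiv1$ and $H_1=\dots=H_p=0$. Throughout, write $\lambda_j=e^{\eta H_j}$ and $\Psi=\frac1p\sum_{j=1}^p\lambda_j$. When domain $t\ge2$ arrives:
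>
> 1. Start from $h\equiv0$, and write $\nu=e^{-h}\nu_{t-1}+(1-e^{-h})\pi_t$.
> 2. While $L_t(\nu)>L_t(\pi_t)+s+\log\Psi$, follow the flow (with $0/0=0$)
> $$\dot h(u)=\frac{Q_t(u)}{\sum_{j\le t}\lambda_jQ_j(u)},\qquad\dot H_j=\mathbb E_{Q_j}[\dot h]\quad(j\le t).$$
> 3. Publish $g_t(u)=(e^{h(u)}-1)Z_{t-1}(u)$, so that $\nu_t=\nu$.

The quantity $H_j$ bounds the forgetting suffered by domain $j$. The flow steers new mass away from the domains that have suffered most.

**Theorem 10 (Price of Prompted Generation).**

*(a) Algorithm 2 has price at most $\ell+\log(1+\epsilon+\ell)+4$.*

*(b) For $p\ge4$ and $d=\lfloor\log_2p\rfloor-1$, every append-only strategy has price at least $\log\frac{d}{8\log(8d)}$, even with perfect experts.*

*Hence, for bounded $\epsilon$, the optimal price is $\log\log p\pm O(\log\log\log p)$.*

The proof is in Appendix C.

## 5 CONCLUSION

A robust modular model can be built without joint training. If each domain adds just enough unnormalized mass to match its own specialist, the system stays within $\rho(\epsilon)$ of the synchronized guarantee for any number of domains. This price is optimal, and it equals one nat for perfect experts. Normalization determines its order: it grows to about $\log\log p$ when the model is normalized per prompt, and to about $\log p$ when new domains read only normalized likelihoods. Appendix D lists limitations.

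## A EXTENDED DISCUSSION OF RELATED WORK

**Robust Gating and Universal Coding.** Multiple-source adaptation (Mansour et al., 2008; Hoffman et al., 2018) and its generative successors tune all gates together. With perfect experts, the unprompted game is the channel capacity problem. The algorithm of Blahut (1972) and Arimoto (1972) solves it by repeatedly updating all weights. The normalized $\mathcal G_0$ selector is the code of Shtarkov (1987), which minimizes pointwise rather than expected redundancy. In coding terms, our results say that extending a universal code irrevocably, one source at a time, costs exactly $\log_2e$ bits in the worst case.

**Online Covering and Load Balancing.** Minimizing $Z_t$ subject to $L_k(q_t)\le b_k$ is an online covering problem with geometric-mean constraints. Linear covering has a logarithmic competitive ratio (Buchbinder & Naor, 2009), and Theorem 8(a) uses the small initial weights and telescoping logarithm familiar from that literature. The constant $e$ in Theorem 3 comes from the same integral as in the Carleman and Pólya–Knopp inequalities (Hardy et al., 1934). The exponential weights of Algorithm 2 follow Aspnes et al. (1997). Our nested-set adversaries adapt the halving construction of Azar et al. (1995).

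**Continual Learning with Experts.** Growing a pool of experts is an established approach to continual learning (Lee et al., 2020). Recent work studies sequential tests for adding an expert (Oda, 2026), append-only libraries for recurring regimes (Lou, 2026), and independent sigmoid gates (Siddika et al., 2026). Chen et al. (2022) prove memory lower bounds for continual PAC learning. Our criterion is different: worst-domain log loss, measured against joint minimax training.

## B APPEND-ONLY UNNORMALIZED GATING: PROOFS

### B.1 The Synchronized Benchmark

*Proof of Proposition 2.* Write $\pi_w=\sum_kw_k\pi_k$ and $P_w=\sum_kw_kP_k$. The functions $f_k(w)=D(P_k\|\pi_w)-\epsilon_k$ are convex and lower semicontinuous on the simplex, and finite in its relative interior. For $\lambda$ in the simplex, joint convexity gives $D(P_\lambda\|\pi_\lambda)\le\sum_k\lambda_k\epsilon_k$. Omitting terms with $\lambda_k=0$, we get
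$$\sum_k\lambda_kf_k(\lambda)\le\sum_k\lambda_kD(P_k\|P_\lambda)=\min_\mu\sum_k\lambda_kD(P_k\|\mu)\le C_t.$$
Mixing $\lambda$ with a vanishing amount of the uniform vector shows that the infimum of $\sum_k\lambda_kf_k$ over the relative interior is at most $C_t$. Sion's minimax theorem gives $\inf_w\max_kf_k(w)\le C_t$, and the infimum is attained on the closed simplex. The second claim is the definition of $C_t$. ∎

### B.2 Three Tools

In sums of the form $\sum_x\pi f$, we omit the points where $\pi=0$. Let $P$ be a distribution, let $\pi\ge0$ be positive on its support, and let $f\ge0$. Jensen's inequality gives
$$\sum_x\pi f\ \ge\ \mathbb E_P\Big[\frac{\pi f}{P}\Big]\ \ge\ \exp\big(\mathbb E_P[\log f]-D(P\|\pi)\big).\tag{1}$$

**Lemma 11 (Filling).** *Let $v_1,\dots,v_t\ge0$ have sum $W$, and suppose $q_{k,v}\ge\sum_{j<k}v_j\pi_j+v\pi_k$ for $0<v<v_k$. Then, for every distribution $\mu$ and $\theta\in(0,1)$,*
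$$\sum_{k\le t}\int_0^{v_k}\sum_x\pi_k\Big(\frac{\mu}{q_{k,v}}\Big)^\theta dv\le\frac{W^{1-\theta}}{1-\theta}.$$

*Proof.* Let $\bar q=\sum_kv_k\pi_k$. Fix $x$ and substitute $\sigma=\sum_{j<k}v_j\pi_j(x)+v\pi_k(x)$. As $k$ varies, the ranges of $\sigma$ tile $[0,\bar q(x)]$. So $x$ contributes at most
$$\mu(x)^\theta\int_0^{\bar q(x)}\sigma^{-\theta}d\sigma=\frac{\mu(x)^\theta\bar q(x)^{1-\theta}}{1-\theta}.$$
Sum over $x$ and apply Hölder's inequality. ∎

**Lemma 12 (Choice of Exponent).** *If $W>0$ and $We^{-\theta V-(1-\theta)\epsilon}\le W^{1-\theta}/(1-\theta)$ for all $\theta\in(0,1)$, then $\log W\le V+\rho(\epsilon)$.*

*Proof.* The hypothesis says that $\log W-V\le[(1-\theta)\epsilon-\log(1-\theta)]/\theta$. For $\epsilon=0$, let $\theta\to0$. Otherwise, take $\theta=1-1/z$ with $z=z(\epsilon)$. The right side becomes $(\epsilon+z\log z)/(z-1)=1+\log z$. ∎

### B.3 The Robust Guarantee

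*Proof of Theorem 3.* The weight $w_k$ exists because $w\mapsto L_k(q_{k-1}+w\pi_k)$ is continuous, possibly infinite at $0$, and decreases to $-\infty$. Also $w_1>0$. Since $q_t\ge q_k$,
$$L_k(\nu_t)=L_k(q_t)+\log Z_t\le b_k+\log Z_t,$$
which is the first inequality.

Let $V=\max_{k\le t}[L_k(\mu)+\epsilon_k-b_k]$, which we may assume finite. For $0<v<w_k$, put $q_{k,v}=q_{k-1}+v\pi_k$. Minimality of $w_k$ gives $L_k(q_{k,v})>b_k$, so
$$\mathbb E_{P_k}\big[\log(\mu/q_{k,v})\big]\ge b_k-L_k(\mu)\ge\epsilon_k-V.$$
By (1),
$$\sum_x\pi_k(\mu/q_{k,v})^\theta\ge e^{\theta(\epsilon_k-V)-\epsilon_k}\ge e^{-\theta V-(1-\theta)\epsilon}.\tag{2}$$
Integrate over $v$, sum over $k$, and apply Lemmas 11 and 12 with $v_k=w_k$ and $W=Z_t$. ∎

*Proof of Corollary 4.* With the default targets, $L_k(\mu)+\epsilon_k-b_k=D(P_k\|\mu)$. Choose $\mu$ attaining $C_t$. Moreover, weight $1$ always meets the target, so $Z_t\le t$. ∎

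*Proof of Corollary 7.* Let $q_{k,v}$ be the sum of $v\pi_k$ and the modules seen by domain $k$. Then (2) holds with $V=C_p$, and Lemma 11 applies within each chain. Each chain thus has total weight at most $e^{C_p+\rho(\epsilon)}$. The sum of all modules meets every target, so its regret is at most the logarithm of the total weight. ∎

### B.4 The Matching Lower Bound

*Proof of Theorem 5.* We number the domains from $0$ to $N$.

*Step 1: parameters.* If $\epsilon=0$, let $z'=1$. Otherwise choose $z'\in(1,z(\epsilon))$ with $r<1+\log z'$. For an integer $n\ge2$, put $\alpha=1/n$ and $\beta=\alpha/z'$. Let $G_\beta$ be geometric, with $\Pr[G_\beta=j]=\beta(1-\beta)^j$ for $j\ge0$. As $n\to\infty$,
$$D(G_\beta\|G_\alpha)=\log\frac\beta\alpha+\frac{1-\beta}{\beta}\log\frac{1-\beta}{1-\alpha}\longrightarrow\Delta(z').$$
The divergence vanishes identically when $z'=1$. We can therefore fix $n$ such that
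$$D(G_\beta\|G_\alpha)\le\epsilon\qquad\text{and}\qquad c:=z'e^{1-2\beta-r}>1.$$

*Step 2: the domains.* Let $\mathcal X=[n]^N\cup\{\bot\}$, and let $P_0=\pi_0$ be the point mass at $\bot$. Given $\xi\in[n]^N$, the *depth* of a string $x$ is the first $i$ with $x_i=\xi_i$, or $N+1$ if there is none. Let $S_t$ be the set of strings of depth at least $t$. It depends only on $\xi_1,\dots,\xi_{t-1}$.

Let $K$ be the Markov kernel that sends an integer $i\ge1$ to a uniform string of depth $\min\{i,N+1\}$. For $1\le t\le N$, let $\pi_t$ and $P_t$ be the images under $K$ of $t+G_\alpha$ and $t+G_\beta$. Then $\pi_t$ is uniform on $S_t$, and $\epsilon_t\le\epsilon$ by data processing.

For (a), fix $\xi$ in advance. For (b), we have $P_t=\pi_t$, so $\xi_t$ can be chosen after $q_t$ is known. We choose it to maximize the $q_t$-mass of $\{x\in S_t:x_t=\xi_t\}$.

*Step 3: the capacity.* The entropy of $G_\beta$ is
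$$\log\frac1\beta+\frac{1-\beta}\beta\log\frac1{1-\beta}\ \ge\ \log\frac1\beta+1-\beta.$$
Choose an integer $J\ge0$ with $\mathbb E(G_\beta-J)_+\le\beta$, and put $\kappa=\beta e^{2\beta-1}$. The measure $\omega(i)=\kappa2^{-(i-t-J)_+}$ on $i\ge1$ has mass $\kappa(t+J+1)$. For $1\le k\le t$,
$$D(k+G_\beta\|\omega)\le(\log\beta-1+\beta)-\log\kappa+\beta=0.$$
Apply $K$ to $\omega$, add unit mass at $\bot$, and normalize. By the log-sum inequality,
$$e^{C_t}\le\kappa(t+B),\qquad B=J+1+1/\kappa.\tag{3}$$
The constant $B$ does not depend on $N$.

*Step 4: forced growth.* In both (a) and (b),
$$L_t(\nu_t)-L_t(\pi_t)\ge\log\frac{Z_t}{q_t(S_t)},\qquad q_t(S_t\setminus S_{t+1})\ge\alpha\,q_t(S_t).\tag{4}$$
In (a), these are equalities because $q_t$ is constant on $S_t$. In (b), the first follows from Jensen's inequality and $P_t=\pi_t$, and the second from the choice of $\xi_t$.

Suppose that $R_t\le C_t+r$ for all $t$. Then (3) and (4) give $q_t(S_t)\ge Z_te^{-r}/(\kappa(t+B))$. Let $O_t=q_t(\mathcal X\setminus S_t)\le Z_t$. Mass is never removed, and $\alpha e^{-r}/\kappa=c$, so
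$$O_{t+1}\ge O_t+\alpha\,q_t(S_t)\ge O_t\Big(1+\frac c{t+B}\Big).$$
Only expert $0$ charges $\bot$, so $O_1=q_N(\bot)$. This is positive because the regret is finite. Hence
$$\frac{Z_N}{q_N(\bot)}\ge\prod_{t=1}^{N-1}\Big(1+\frac c{t+B}\Big)=\Omega(N^c).$$
The logarithm of the left side is the final regret on domain $0$. By (3), the left side is therefore at most $e^r\kappa(N+B)$. Since $c>1$, this is a contradiction for large $N$, which proves (a) and (b).

For (c), use the fixed sequence of (a) and set $w_k=\max_xg_k(x)$. Then $\nu_t\le a^{-1}\sum_kw_k\pi_k/M_t$. The regret is thus at least that of the constant gates $w_k$ minus $\log(1/a)$, and the argument for (a) applies to these gates. ∎

### B.5 The Normalization Separation

*Proof of Theorem 6.* Let $\mathcal X=[p]$, and let every domain and its expert be the same point mass. Let $r$ be the price. Suppose domain $t\ge2$ is the point $t$, and this point has not appeared before. The strategy then sees only $\nu_{t-1}(t)=0$, so it chooses a number $\alpha_t$ that does not depend on the history.

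On the sequence $1,\dots,1,t$ of length $t$, the capacity is $\log2$. This forces $\alpha_t\ge e^{-r}/2$. On the sequence $1,2,\dots,p$, the capacity is $\log p$, and
$$\nu_p(1)=\prod_{t=2}^p(1-\alpha_t)\le\exp\big(-(p-1)e^{-r}/2\big).$$
Thus $(p-1)e^{-r}/2\le\log p+r$. Either $r\ge\log p$ or $e^r\ge(p-1)/(4\log p)$, and both imply the claim. ∎

### B.6 Bounds Independent of the Errors

*Proof of Theorem 8.* Let $\mu$ attain $C_t$. In (b), take $t=p$, so that $\mu$ can be chosen independently of the order. Let $v_k$ be the increment chosen by Algorithm 1. In both parts, the total weight $1/p+v_k$ of expert $k$ lies in $[1/p,1]$, and $R_t\le\log Z_t$.

If $v_k>0$, then $L_k(q_k)=L_k(\pi_k)$, that is, $\log v_k=\mathbb E_{P_k}[\log(v_k\pi_k/q_k)]$. Applying (1) with $\mu$ in place of $\pi$ gives $v_k\le e^{C_t}\,\mathbb E_\mu[v_k\pi_k/q_k]$, where $0/0=0$. Therefore
$$Z_t\le1+e^{C_t}\,\mathbb E_\mu[\Gamma],\qquad\Gamma(x)=\sum_{k\le t}\frac{q_k(x)-q_{k-1}(x)}{q_k(x)}.$$
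Each summand is at most $1$. When $q_{k-1}(x)>0$, it is also at most $\log(q_k(x)/q_{k-1}(x))$.

(a) Here $q_t\le p\,q_0$, so $\Gamma\le\log p$ and $Z_t\le e^{C_t}(1+\log p)$.

(b) Call $k$ a *record* at $x$ if $\pi_k(x)$ is positive and exceeds all earlier values. Just after a record of value $\phi$ we have $q(x)\ge\phi/p$. Until the next record we have $q(x)\le p\phi$. A record and the non-records following it thus contribute at most $1+2\log p$ to $\Gamma(x)$. The expected number of records is at most $\sum_{k\le p}1/k\le1+\log p$. Hence
$$\mathbb E[Z_p]\le1+e^{C_p}(1+\log p)(1+2\log p)\le2e^{C_p}(1+\log p)^2.\qquad∎$$

### B.7 Generalization and Sample Efficiency

*Proof of Theorem 9.* The empirical distribution function of $m$ independent real samples is uniformly within $\tau$ of the true one, except with probability $2e^{-2m\tau^2}$ (Massart, 1990). Apply this to $r_k$, conditionally on the past. For $w\ge a_k$, the function $r\mapsto\log(w+r)$ is monotone on $[0,1/a_k]$, with variation at most $\log(1+a_k^{-2})$. So, except with probability $\gamma/(k(k+1))$, the sample and true means of $\log(w+r_k)$ differ by at most $\delta$ for all $w\ge a_k$. By a union bound, assume this for every $k$.

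Since $q_k/\pi_k\ge w_k+r_k$, we have $L_k(q_k)\le L_k(\pi_k)+\delta$. Hence $R_t\le\delta+\log Z_t$.

Put $v_k=w_k-a_k\le1$ and $W=\sum_{k\le t}v_k$. Since $w_1=1$, we have $W\ge\frac12$, and so
$$Z_t\le W+\delta\le(1+2\delta)W\le2W.$$
For $0<v<v_k$, let $q=q_{k-1}+(a_k+v)\pi_k$ and $\tilde\pi=\pi_k+a_kq$. On the support of $P_k$,
$$q/\tilde\pi\le\min\{q/\pi_k,\ 1/a_k\}\le a_k+v+r_k.$$
Minimality of $w_k$ now gives $\mathbb E_{P_k}[\log(q/\tilde\pi)]\le\delta$. Let $\tilde\epsilon=D(P_k\|\tilde\pi)\le\epsilon$, and let $\mu$ attain $C_t$. Then $\mathbb E_{P_k}[\log(\mu/q)]\ge\tilde\epsilon-\delta-C_t$. By (1) and Hölder's inequality,
$$e^{-\theta(C_t+\delta)-(1-\theta)\epsilon}\le\sum_x\tilde\pi\,(\mu/q)^\theta\le\sum_x\pi_k(\mu/q)^\theta+a_kZ_t^{1-\theta}.$$
Integrate over $v$ and sum over $k$, using Lemma 11 and $\sum_ka_kv_k\le\delta$:
$$We^{-\theta(C_t+\delta)-(1-\theta)\epsilon}\le W^{1-\theta}\Big(\frac1{1-\theta}+2\delta\Big)\le\frac{W^{1-\theta}e^{2\delta(1-\theta)}}{1-\theta}.$$
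Lemma 12 yields $\log W\le C_t+\delta+\rho(\epsilon+2\delta)$. Finally, $R_t\le\log W+3\delta$. ∎

## C PROMPT-WISE NORMALIZED GATING: PROOFS

### C.1 Upper Bound

*Proof of Theorem 10(a).* The flow is smooth and $0\le\dot h\le1$, so it is well defined. By construction,
$$\sum_{j\le t}\lambda_j\dot H_j=\sum_uQ_t(u)=1.\tag{5}$$
Thus $\Psi$ starts at $1$ and increases at rate $\eta/p$ whenever the flow runs.

Fix a horizon $n\le p$, and let the conditional model $\mu$ attain $C=C_n\le\log p$. Put $\theta=1-1/\zeta$. During stage $t\le n$, define
$$A_j=\sum_{u,y}Q_j(u)\,\nu(y|u)^{1-\theta}\mu(y|u)^\theta,\qquad\Phi=\sum_{j\le t}\lambda_j(2-A_j)+2(p-t).$$
By Hölder's inequality, $A_j\in[0,1]$, so $p\Psi\le\Phi\le2p\Psi$. The potential $\Phi$ is continuous within a stage and does not increase when a domain arrives.

We claim that $\dot\Phi\le0$ whenever the flow runs and $\Psi\ge e^C$. After the first instant of a stage, $\nu(y|u)>0$ wherever $Q_t(u)\pi_t(y|u)>0$, so we may differentiate. From $\dot\nu=\dot h\,(\pi_t-\nu)$ and the definition of $\dot h$,
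$$\sum_{j\le t}\lambda_j\dot A_j=(1-\theta)(F-A_t),\qquad F=\sum_{u,y}Q_t(u)\pi_t(y|u)\Big(\frac{\mu(y|u)}{\nu(y|u)}\Big)^\theta.$$
Together with (5), this gives $\dot\Phi\le2\eta-(F-1)/\zeta$.

We have $L_t(\mu)\le L_t(\pi_t)+C-\epsilon_t$. The loop condition and $\Psi\ge e^C$ therefore imply $L_t(\nu)-L_t(\mu)\ge s+\epsilon_t$. By (1), applied to the joint distribution $Q_t\pi_t$,
$$\log F\ge\theta(s+\epsilon_t)-\epsilon_t\ge\frac{(\zeta-1)s-\epsilon}{\zeta}\ge\ell+\log\zeta\ge\log(1+2\eta\zeta).$$
The third inequality is equivalent to $2(\zeta-1)\ge\epsilon+\ell+\log\zeta$, which holds because $\epsilon+\ell=\zeta-1\ge\log\zeta$. This proves the claim.

When $\Psi$ first reaches $e^C$, we have $\Phi\le2pe^C$, and $\Phi$ never increases afterwards. Hence $\Psi\le2e^C$ throughout the first $n$ stages, and in particular each stage terminates. Moreover, $e^{\eta H_j}\le p\Psi\le2p^2=e^\eta$, so every $H_j\le1$.

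Each stage multiplies any probability at prompt $u$ by at least $e^{-h(u)}$. The stages after $k$ therefore increase $L_k$ by at most the final value of $H_k$ in total. Using the stopping condition at stage $k$, or $\nu_1=\pi_1$ when $k=1$, we obtain
$$L_k(\nu_n)\le L_k(\nu_k)+1\le L_k(\pi_k)+s+C+\log2+1.$$
Since $s+\log2+1\le\ell+\log\zeta+4$, the result follows. ∎

### C.2 Lower Bound

*Proof of Theorem 10(b).* Take $2^d$ prompts and $2^d+d\le p$ domains. Every domain has a private response, which its expert always outputs. First, one *narrow* domain arrives for each prompt. Then $d$ *broad* domains arrive, the $i$-th having prompts uniform on a set $S_i$. The set $S_1$ contains all prompts, and $S_{i+1}$ will be a half of $S_i$.

For any choice of halves, the capacity is at most $\log8$. Indeed, let $j(u)=\max\{i\le d:u\in S_i\}$. At prompt $u$, give probability $\frac12$ to its narrow domain and $2^{-(j(u)-i)-2}$ to each broad domain $i\le j(u)$. These numbers sum to at most one. The loss of broad domain $i$ is $(2+\mathbb E_{S_i}[j-i])\log2\le\log8$.

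Suppose the strategy has price $r$. Let $\alpha_i(u)$ be the probability it gives at $u$ to the response of broad domain $i$, just after that domain arrives. By Jensen's inequality, the average of $\alpha_i$ over $S_i$ is at least $e^{-r}/8$.

Choose $S_{i+1}$ to be the half of $S_i$ on which $\alpha_1+\dots+\alpha_i$ is largest. By induction, this sum has average at least $ie^{-r}/8$ over $S_{i+1}$. Let $u^*$ be the single prompt in $S_{d+1}$. The response of its narrow domain ends with probability at most
$$\prod_{i\le d}\big(1-\alpha_i(u^*)\big)\le\exp(-de^{-r}/8).$$
Hence $de^{-r}/8\le\log8+r$. Either $r\ge\log d$ or $e^r\ge d/(8\log(8d))$, and both imply the claim. ∎

## D LIMITATIONS

- **Benchmark.** For perfect experts, the price is measured against the best possible model. For imperfect experts, it is measured against the synchronized guarantee $\epsilon_k+C_t$. A jointly trained gate may beat that guarantee on a particular instance.
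- **Disjoint Domains.** If the domains are nearly disjoint, then $C_p\approx\log p$ and uniform weights already match the benchmark. The gain arises when many domains overlap.
- **Prompted Generation.** Algorithm 2 is stated in continuous time and uses population losses and known prompt marginals. We do not prove a finite-sample version of it, and a gap of order $\log\log\log p$ remains in Theorem 10.
- **Scope.** The lower bounds are stated for deterministic strategies. We do not prove matching lower bounds for Theorem 8, and we report no experiments.
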